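# A Short Proof of the Exact Convergence Conditions for Gradient Methods on Bilinear Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Yu determined when four gradient methods converge on a bilinear zero-sum game, and compared simultaneous with alternating updates. Their treatment of optimism and momentum uses determinantal stability tests and computer quantifier elimination. We give a short, self-contained proof that can be checked by hand. The convergence conditions all come from the signs of a plane curve at three points. The hardest step, that alternation preserves the convergence of optimistic gradient descent, reduces to a few lines and the Cauchy–Schwarz inequality, with no case distinctions. We also supply one inequality missing from the original statement and give brief derivations of the optimal rates.

## 1 Introduction

Adversarial formulations in machine learning lead to problems of the form $\min_{\mathbf x}\max_{\mathbf y}f(\mathbf x,\mathbf y)$. Their solutions are the *saddle points*, defined by
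$$f(\mathbf x^*,\mathbf y)\le f(\mathbf x^*,\mathbf y^*)\le f(\mathbf x,\mathbf y^*)\qquad\text{for all }\mathbf x,\mathbf y\in\mathbb R^n .$$
Even for bilinear $f$, whether a gradient method finds such a point depends on the order of play. The players may move together (*Jacobi* updates, J) or in turn (*Gauss–Seidel* updates, GS). For a class of linear systems, Stein and Rosenberg (1948) compared these two orders. Zhang and Yu (2020) proved an analogue for bilinear games. Their main result gives the exact convergence regions of gradient descent, extra-gradient, optimistic gradient descent and momentum, with separate parameters for the two players. It also shows that the GS region contains the Jacobi region, under a step-size restriction in the case of extra-gradient.

Parts of this picture have since been revisited. Anagnostides and Penna (2020) and Anagnostides and Panageas (2021) analyzed optimistic gradient descent in the frequency domain, the latter including alternating updates. De Montbrun and Renault (2022) obtained sharp bounds for its standard simultaneous form. For the full result, with player-specific parameters, we know of no proof other than the original computer-assisted one. This suggests two questions:

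- Can one elementary argument produce all the exact conditions?
- Can the two regions be compared without solving for their boundaries?

**Contributions.** We answer both affirmatively. The main result is stated in §3, and Table 1 compares the two proofs. Beyond linear algebra, we use only the argument principle for polynomials. One of the original conditions needs a correction when both optimism parameters are negative, which we explain after Theorem 3.3. As a supplement, §4 recovers the optimal rates. Theorems in §3 and §4 carry the same numbers as their counterparts in Zhang and Yu (2020). The whole proof of the main result is in Appendices A and B.

*Table 1: Ingredients of the two proofs.*

| Step | Zhang and Yu (2020) | This paper |
|---|---|---|
| Stability tests | Schur's theorem, determinants up to order four, and the Cheng–Chiou theorem | Lemma 2.2, proved directly |
| Inclusion for optimism | four sign cases, boundaries in radicals and Mathematica; or Mathematica alone | Cauchy–Schwarz, no cases |
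| Jacobi momentum fails | symbolic simplification | the identity $\xi=2$ |
| Momentum must be negative | three cases and Mathematica | the AM–GM inequality |

## 2 Preliminaries

We consider the game
$$\min_{\mathbf x\in\mathbb R^n}\max_{\mathbf y\in\mathbb R^n}\ \mathbf x^\top E\mathbf y ,$$
where $E$ is invertible with singular values $\sigma_1\ge\dots\ge\sigma_n>0$. Linear terms in the payoff can be removed by a translation. A method *converges* if its iterates tend to the saddle point $(\mathbf 0,\mathbf 0)$ from every initialization. Its *convergence region* is the set of parameters for which this happens.

The methods below commute with orthogonal changes of $\mathbf x$ and of $\mathbf y$. By the singular value decomposition, each therefore splits into independent copies acting on the scalar games $\sigma xy$, one for each singular value $\sigma$. This reduction is standard; see Xue and Bailey (2026) for a general account. We give the Jacobi updates in scalar form, writing $x^-,x,x^+$ for consecutive iterates. The step sizes $\alpha_i$ are positive and the other parameters are arbitrary reals.

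**Gradient descent (GD).**
$$x^+=x-\alpha_1\sigma y,\qquad y^+=y+\alpha_2\sigma x .$$

**Extra-gradient (EG).** This method goes back to Korpelevich (1976). It evaluates the gradients at $(x-\gamma_1\sigma y,\ y+\gamma_2\sigma x)$. With $\beta_1=\alpha_2\gamma_1$ and $\beta_2=\alpha_1\gamma_2$,
$$x^+=(1-\beta_2\sigma^2)x-\alpha_1\sigma y,\qquad y^+=(1-\beta_1\sigma^2)y+\alpha_2\sigma x .$$

**Optimistic gradient descent (OGD).** The method of Popov (1980) and Daskalakis et al. (2018) is the case $\alpha_1=\alpha_2=2\beta_1=2\beta_2$ of
$$x^+=x-\sigma(\alpha_1y-\beta_1y^-),\qquad y^+=y+\sigma(\alpha_2x-\beta_2x^-).$$

**Momentum method.** Gidel et al. (2019) studied the heavy-ball updates
$$x^+=x-\alpha_1\sigma y+\beta_1(x-x^-),\qquad y^+=y+\alpha_2\sigma x+\beta_2(y-y^-).$$

As in Zhang and Yu (2020), the GS version of each method uses $(x^+,x)$ in place of $(x,x^-)$ in the formula for $y^+$. Let $\mathsf S$ be the forward shift on sequences, and put $\varepsilon=0$ for Jacobi and $\varepsilon=1$ for GS. All eight recurrences take the form
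$$f_1(\mathsf S)x=-g_1(\mathsf S)y,\qquad f_2(\mathsf S)y=\mathsf S^{\varepsilon}g_2(\mathsf S)x, \tag{2.1}$$
with the following polynomials.

| | GD | EG | OGD | momentum |
|---|---|---|---|---|
| $f_i(\lambda)$ | $\lambda-1$ | $\lambda-1+\beta_{3-i}\sigma^2$ | $\lambda(\lambda-1)$ | $(\lambda-1)(\lambda-\beta_i)$ |
| $g_i(\lambda)$ | $\alpha_i\sigma$ | $\alpha_i\sigma$ | $\sigma(\alpha_i\lambda-\beta_i)$ | $\alpha_i\sigma\lambda$ |

Call a polynomial *stable* if all its roots have modulus less than one.

**Lemma 2.1 (characteristic polynomial).** *A method converges iff $p=f_1f_2+\lambda^\varepsilon g_1g_2$ is stable for every singular value $\sigma$. Convergence is then linear, and its exponent $r$ is the largest modulus of a root of these polynomials.*

That alternation only inserts a factor $\lambda$ was observed by Zhang and Yu, as was the following normalization. Since $p$ depends on $g_1,g_2$ only through their product, we may take $\alpha_1=\alpha_2=\alpha$, rescaling $\beta_i$ along with $\alpha_i$ in the case of OGD. From now on we do so, and write
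$$A=\alpha^2\sigma^2>0 .$$

**Lemma 2.2 (three-point test).** *Let $p(\lambda)=\lambda^4+a\lambda^3+b\lambda^2+c\lambda+d$ be real. When $|d|<1$, set*
$$\xi=\frac{c-a}{1-d},\qquad \Delta=\xi(\xi+a)+b-1-d .$$
*Then $p$ is stable iff*
$$|d|<1,\qquad p(1)>0,\qquad p(-1)>0,\qquad \Delta<0,\qquad |\xi|<2. \tag{2.2}$$
*The last inequality in this list may be replaced by $|a|<3+d$.*

Taking $c=d=0$ gives $\xi=-a$ and $\Delta=b-1$, and hence the familiar rule
$$\lambda^2+a\lambda+b\ \text{ is stable}\iff b<1\ \text{ and }\ |a|<1+b. \tag{2.3}$$

Lemma 2.2 is not a new criterion. It is the quartic case of the discrete Mikhailov, or Hermite–Biehler, criterion (see Schüssler, 1976; Bistritz, 1982), and its second form is equivalent to the test of Cheng and Chiou (2007). We prove both forms in Appendix A. What matters for us is to keep the quantity $\xi$, which is lost when denominators are cleared.

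## 3 Exact conditions

For each method we record the polynomial of Lemma 2.1 and then state the result. The proofs are in Appendix B.

**GD.** Here $p=(\lambda-1)^2+A\lambda^\varepsilon$.

**Theorem 3.1 (GD).** *Neither version of GD converges. The Jacobi iterates diverge from every nonzero initialization, whereas the GS iterates can cycle.*

**EG.** Put $T=(\beta_1+\beta_2)\sigma^2$ and $\Pi=(1-\beta_1\sigma^2)(1-\beta_2\sigma^2)$. Then
$$p_{\rm J}=\lambda^2+(T-2)\lambda+\Pi+A,\qquad p_{\rm GS}=\lambda^2+(T+A-2)\lambda+\Pi. \tag{3.1}$$

**Theorem 3.2 (EG).** *EG converges linearly exactly when every singular value satisfies*
$$\begin{aligned}
\text{J:}&\quad |T-2|<1+\Pi+A,\qquad \Pi+A<1;\\
\text{GS:}&\quad |T+A-2|<1+\Pi,\qquad \Pi<1 .
\end{aligned}$$
*Among parameters with $\beta_1+\beta_2+\alpha^2<2/\sigma_1^2$, the Jacobi region is a proper subset of the GS region.*

**OGD.** Put $B=\alpha(\beta_1+\beta_2)\sigma^2$ and $C=\beta_1\beta_2\sigma^2$. Then
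$$p=\lambda^2(\lambda-1)^2+\lambda^\varepsilon(A\lambda^2-B\lambda+C). \tag{3.2}$$

**Theorem 3.3 (OGD).** *OGD converges linearly exactly when every singular value satisfies*
$$|\beta_1\beta_2\sigma^2|<1,\qquad(\alpha-\beta_1)(\alpha-\beta_2)>0,$$
*together with*
$$\text{J:}\quad\begin{cases}4+(\alpha+\beta_1)(\alpha+\beta_2)\sigma^2>0,\\[2pt]
\alpha^2(1+\beta_1^2\sigma^2)(1+\beta_2^2\sigma^2)<(1+\beta_1\beta_2\sigma^2)\big(2\alpha(\beta_1+\beta_2)+\beta_1\beta_2(\beta_1\beta_2\sigma^2-3)\big);\end{cases}$$
$$\text{GS:}\quad\begin{cases}(\alpha+\beta_1)(\alpha+\beta_2)\sigma^2<4,\\[2pt]
(1+\alpha\beta_1\sigma^2)(1+\alpha\beta_2\sigma^2)>(1+\beta_1\beta_2\sigma^2)^2 .\end{cases}$$
*The Jacobi region is a proper subset of the GS region. For GS updates, the condition $|\beta_1\beta_2\sigma^2|<1$ follows from the other three unless $\beta_1$ and $\beta_2$ are both negative.*

**Remark.** Zhang and Yu list only those other three conditions for GS updates, and in general they do not suffice. For $\sigma=1$, $\alpha=4$ and $\beta_1=\beta_2=-3$ they read $49>0$, $1<4$ and $121>100$. Yet $p_{\rm GS}=\lambda(\lambda^3+14\lambda^2+25\lambda+9)$ is unstable, since its nonzero roots have product $-9$. The last sentence of the theorem recovers their statement whenever some $\beta_i\ge0$. Their inclusion claim is unaffected.

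**Momentum.** Here
$$p=(\lambda-1)^2(\lambda-\beta_1)(\lambda-\beta_2)+A\lambda^{2+\varepsilon}. \tag{3.3}$$

**Theorem 3.4 (momentum).** *No choice of parameters makes Jacobi momentum converge. GS momentum converges exactly when every singular value satisfies*
$$|\beta_1\beta_2|<1,\qquad|\beta_1+\beta_2+2-A|<3+\beta_1\beta_2,\qquad A<4(1+\beta_1)(1+\beta_2),$$
$$A\beta_1\beta_2<(1-\beta_1\beta_2)(2\beta_1\beta_2-\beta_1-\beta_2).$$
*These conditions force $\min(\beta_1,\beta_2)<0$.*

Special cases of Theorems 3.1 and 3.4 appear in Gidel et al. (2019), and Bailey et al. (2020) study the cycling of alternating GD. For the quadratics of GD and EG our argument is essentially that of Zhang and Yu. The savings are in Theorems 3.3 and 3.4, where the difficulty lies.

## 4 Optimal exponents of linear convergence

This section is not needed for the main result. Let $r_*$ be the infimum of $r$ over the free parameters, and put
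$$\kappa=\frac{\sigma_1}{\sigma_n},\qquad\tau=\kappa^{-2},\qquad\rho=\frac{\kappa^2-1}{\kappa^2+1}.$$
Asymptotic statements refer to $\tau\to0$. The proofs are in Appendix C.

**Theorem 4.1 (EG optimal).** *For either order of updates, EG has $r_*=\rho=1-2\tau+O(\tau^2)$. This value is approached as $\alpha\to0$ with $\beta_1=\beta_2=2/(\sigma_1^2+\sigma_n^2)$.*

**Theorem 4.2 (OGD optimal).** *For Jacobi OGD with $\beta_1=\beta_2=\beta$, no choice with $\alpha>2\beta$ is optimal. Under the constraint $\alpha=2\beta$,*
$$r_*^2=z_*:=\frac{5-\tau+\sqrt{(1-\tau)(9-\tau)}}8,\qquad\text{attained at }\ \beta_*=\frac{\sqrt{z_*(1-z_*)}}{\sigma_n},$$
*so that $r_*=1-\tau/6+O(\tau^2)$. For GS OGD with $\beta_2=0$, we have $r_*=\sqrt\rho=1-\tau+O(\tau^2)$, attained at $\alpha=\sqrt2/\sigma_1$ and $\beta_1=\sqrt2\sigma_1/(\sigma_1^2+\sigma_n^2)$.*

**Theorem 4.3 (momentum optimal).** *GS momentum with $(\beta_1,\beta_2)=(-\tfrac12,0)$ has $r_*=1-2\tau/9+O(\tau^2)$.*

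The case $\alpha=2\beta$ of Theorem 4.2 was also derived by de Montbrun and Renault (2022). Zhang and Yu found the constant $2/9$ in Theorem 4.3 numerically.

## 5 Conclusions

On the upper unit semicircle, the curve $p(\lambda)/\lambda^2$ of a quartic with $|p(0)|<1$ meets the real axis at most three times. Its signs at these points give all the convergence conditions above, and the position $\xi$ of the middle point makes the comparisons short. Methods with longer memory have more such points. It would be interesting to know for which of them alternation still enlarges the convergence region.

## A Proofs in Section 2

### A.1 Proof of Lemma 2.1

One step of (2.1) is a linear map on the last one or two iterates. A number $\lambda\ne0$ is an eigenvalue of this map iff some nonzero complex sequence $\lambda^t(x_0,y_0)$ solves (2.1). This happens iff
$$\det\begin{pmatrix}f_1(\lambda)&g_1(\lambda)\\-\lambda^\varepsilon g_2(\lambda)&f_2(\lambda)\end{pmatrix}=p(\lambda)=0 .$$
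The powers of a linear map tend to zero iff its spectral radius is below one, and that radius is then the exponent of decay. ∎

### A.2 Proof of Lemma 2.2

Since $d$ is the product of the roots, we may assume $|d|<1$. With $u=2\cos\theta$,
$$F(\theta):=e^{-2i\theta}p(e^{i\theta})=R(u)+i(1-d)(u-\xi)\sin\theta,$$
where
$$R(u)=\tfrac{1+d}2u^2+\tfrac{a+c}2u+b-1-d .$$
We have $R(\pm2)=p(\pm1)$, and substituting $c=a+(1-d)\xi$ gives $R(\xi)=\Delta$.

By the argument principle and the symmetry $F(-\theta)=\overline{F(\theta)}$, the polynomial $p$ is stable iff $F$ has no zero on $[0,\pi]$ and its argument gains $2\pi$ there. On this interval $F$ is real only at the endpoints and, if $|\xi|<2$, at the one interior point where $u=\xi$. Between consecutive real values, $F$ stays in an open half-plane. Its argument therefore changes by $\pm\pi$ if those values have opposite signs, and by $0$ if they have the same sign.

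A gain of $2\pi$ thus requires $|\xi|<2$. In that case $F$ runs first through the upper half-plane and then through the lower one. The gain is $2\pi$ exactly when the three real values $p(1),\Delta,p(-1)$ have signs $+,-,+$. This proves (2.2).

For the second form, assume the first four conditions in (2.2). The convex quadratic $R$ has roots $u_1<\xi<u_2$, and $[u_1,u_2]$ contains neither $2$ nor $-2$. This interval is therefore inside $(-2,2)$ or disjoint from it. Besides $\xi$, it contains the weighted mean
$$\frac{(1+d)(u_1+u_2)+(1-d)\xi}{3+d}=\frac{-(a+c)+(c-a)}{3+d}=\frac{-2a}{3+d}.$$
Hence $|\xi|<2$ iff $|a|<3+d$. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 3.1: GD

The Jacobi roots $1\pm i\sqrt A$ both lie outside the unit circle. The GS roots have product $1$, so they cannot both lie inside it. For $A<4$ they are distinct conjugate points of the circle. The scalar GS step is then similar to a rotation, and its nonzero orbits go around ellipses. For example, they have period four when $A=2$. ∎

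### B.2 Proof of Theorem 3.2: EG

The conditions are (2.3) applied to (3.1).

Suppose $\beta_1+\beta_2+\alpha^2<2/\sigma_1^2$, so that $T+A<2$ for every $\sigma$. If $p_{\rm J}$ is stable, then
$$p_{\rm GS}(-1)>p_{\rm GS}(1)=p_{\rm J}(1)>0,\qquad\Pi<\Pi+A<1,$$
so $p_{\rm GS}$ is stable.

For strictness take $\beta_1=\alpha^2$, $\beta_2=0$ and $\alpha\sigma_1<1$. Then $p_{\rm J}$ has constant term $1$, while $p_{\rm GS}=\lambda^2-2(1-A)\lambda+(1-A)$ satisfies (2.3). ∎

### B.3 Proof of Theorem 3.3: OGD

Put $D=A-C$, and note that $A\pm B+C=(\alpha\pm\beta_1)(\alpha\pm\beta_2)\sigma^2$. From (3.2) we read off:

| | $(a,b,c,d)$ | $p(1)$ | $p(-1)$ | $\xi$ | $\Delta$ |
|---|---|---|---|---|---|
| J | $(-2,\,1+A,\,-B,\,C)$ | $A-B+C$ | $4+(A+B+C)$ | $\frac{2-B}{1-C}$ | $D-\xi(2-\xi)$ |
| GS | $(A-2,\,1-B,\,C,\,0)$ | $A-B+C$ | $4-(A+B+C)$ | $2-D$ | $C(2-D)-B$ |

**Jacobi conditions.** We use the second form of Lemma 2.2. Its condition $|a|<3+d$ follows from $|C|<1$. Moreover,
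$$\begin{aligned}(1-C)^2\Delta_{\rm J}&=(1-C)^2(A-C)-(2-B)(B-2C)\\&=A(1-C)^2+B^2-(1+C)(2B+C^2-3C).\end{aligned}$$
Since $A(1-C)^2+B^2=A(1+\beta_1^2\sigma^2)(1+\beta_2^2\sigma^2)$, the condition $\Delta_{\rm J}<0$ becomes
$$A(1+\beta_1^2\sigma^2)(1+\beta_2^2\sigma^2)<(1+C)(2B+C^2-3C). \tag{B.1}$$
This is the last Jacobi condition multiplied by $\sigma^2$. The other three are $|C|<1$ and $p_{\rm J}(\pm1)>0$.

**GS conditions.** We use the first form of Lemma 2.2. Since
$$\Delta_{\rm GS}=(1+C)^2-(1+\alpha\beta_1\sigma^2)(1+\alpha\beta_2\sigma^2),$$
the three stated conditions other than $|C|<1$ say that $p_{\rm GS}(\pm1)>0>\Delta_{\rm GS}$. When they hold,
$$(1+C)D=p_{\rm GS}(1)-\Delta_{\rm GS}>0,\qquad(1-C)(4-D)=p_{\rm GS}(-1)-\Delta_{\rm GS}>0. \tag{B.2}$$
The remaining requirement $|\xi_{\rm GS}|<2$, that is $0<D<4$, is therefore equivalent to $|C|<1$.

Suppose these three conditions hold but $|C|\ge1$. If $C\le-1$, then $D=A-C>0$, contradicting (B.2). So $C\ge1$, and (B.2) gives $D>4$. Then $A+C>4$, and $p_{\rm GS}(-1)>0$ forces $B<0$. As $C>0>B$, both $\beta_i$ are negative. This proves the last sentence of the theorem.

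**Inclusion.** Let $p_{\rm J}$ be stable. The conditions $|C|<1$ and $p(1)>0$ are common to both orders, so we need only show $\Delta_{\rm GS}<0$ and $A+B+C<4$.

Put $s=2-\xi_{\rm J}$, which is positive by (2.2). Then $B-2C=(1-C)s$, and the inequalities $p_{\rm J}(1)>0>\Delta_{\rm J}$ read
$$0<(1-C)s<D<s(2-s). \tag{B.3}$$
In particular $s>D/2$, so
$$-\Delta_{\rm GS}=(1-C)s+CD>\tfrac12(1+C)D>0 .$$
Dividing (B.3) by $s$ gives $\xi_{\rm J}>1-C$, that is, $B<2-(1-C)^2$. By Cauchy–Schwarz, the left side of (B.1) is at least $A(1+C)^2$. Therefore
$$(1+C)A<2B+C^2-3C<2+C-C^2=(1+C)(2-C).$$
Thus $A+C<2$. Adding $B<2$ gives $A+B+C<4$.

**Strictness.** Take $\beta_1=\alpha/2$, $\beta_2=0$ and $\alpha\sigma_1<1$. The GS conditions clearly hold. However, $D=A=2s$, which violates (B.3). ∎

### B.4 Proof of Theorem 3.4: momentum

Put $S=\beta_1+\beta_2$ and $P=\beta_1\beta_2$. The first term of (3.3) is
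$$\lambda^4-(2+S)\lambda^3+(1+2S+P)\lambda^2-(S+2P)\lambda+P .$$
For both orders $d=P$, so we may assume $|P|<1$.

**Jacobi updates.** The term $A\lambda^2$ changes only $b$. Hence $\xi=(2-2P)/(1-P)=2$, and (2.2) fails.

**GS updates.** Now $a=A-2-S$, so $\xi=2-A/(1-P)<2$. From $\xi+a=c+d\xi=-S-P(2-\xi)$ we get
$$\Delta=(2-\xi)(S-P\xi).$$
Also $p(1)=A>0$ and $p(-1)=4(1+\beta_1)(1+\beta_2)-A$. By the second form of Lemma 2.2, stability is equivalent to
$$|P|<1,\qquad|A-2-S|<3+P,\qquad p(-1)>0,\qquad S<P\xi .$$
After multiplying the last inequality by $1-P$, these are the four stated conditions.

**Negative momentum.** If $\beta_1,\beta_2\ge0$, then $0\le P<1$, and so $S\ge2\sqrt P\ge2P\ge P\xi$. The last condition therefore fails. ∎

## C Proofs in Section 4

For every real $\varphi$ we have $\kappa^2(1-\varphi\sigma_n^2)-(1-\varphi\sigma_1^2)=\kappa^2-1$. The triangle inequality then gives
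$$\max_\sigma|1-\varphi\sigma^2|\ge\rho. \tag{C.1}$$

### C.1 Proof of Theorem 4.1

The two roots of each polynomial in (3.1) have mean $1-\frac12(\beta_1+\beta_2+\varepsilon\alpha^2)\sigma^2$. Hence $r\ge\rho$ by (C.1). For the stated parameters, both polynomials tend to $\big(\lambda-1+2\sigma^2/(\sigma_1^2+\sigma_n^2)\big)^2$ as $\alpha\to0$. Its root has modulus at most $\rho$, so $r\to\rho$. ∎

### C.2 Proof of Theorem 4.2

**Jacobi OGD.** Following Zhang and Yu, factor $p$ into the conjugate quadratics $\lambda^2-\lambda\mp i\sigma(\alpha\lambda-\beta)$. Put $w=\alpha\sigma$ and $\delta=(\alpha-2\beta)\sigma$. Up to conjugation, the roots are
$$\tfrac12(1+iw\pm v),\qquad v^2=1-w^2+2i\delta .$$
For $\delta\ge0$, choose $v$ in the closed first quadrant, so that the plus sign gives the larger modulus. The real and imaginary parts of $v$ are $\sqrt{(|v|^2\pm(1-w^2))/2}$, and both increase strictly with $\delta$. If $\alpha>2\beta$, raising $\beta$ to $\alpha/2$ therefore strictly lowers $r$.

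For $\delta=0$, the largest squared modulus is $\frac12(1+\sqrt{1-w^2})$ when $w\le1$, and $\frac12(w^2+w\sqrt{w^2-1})$ when $w\ge1$. It is always at least $\frac12$. For $z\in[\frac12,1)$, it is at most $z$ iff
$$4z(1-z)\le w^2\le\frac{4z^2}{4z-1}.$$
Some $\alpha$ places every $\alpha^2\sigma^2$ in this interval iff the ratio of its endpoints is at least $\kappa^2$. This is equivalent to $(2z-1)^2\ge(1-\tau)z$. The least such $z\ge\frac12$ is $z_*$, and there $4\beta^2\sigma_n^2=4z_*(1-z_*)$.

The radical expressions of Zhang and Yu follow by substituting $z_*$ into the right sides of $r_*^2=\frac12+\frac12\sqrt{(1-\tau)z_*}$ and $4\beta_*^2\sigma_n^2=1-(1-\tau)z_*$.

**GS OGD.** For $\beta_2=0$,
$$p/\lambda^2=\lambda^2+(\alpha^2\sigma^2-2)\lambda+1-\alpha\beta_1\sigma^2 .$$
Applying (C.1) to the product of the roots gives $r^2\ge\rho$.

For the stated parameters, this quadratic is $\lambda^2-\rho$ at $\sigma_1$ and $\lambda^2-2(1-\tau)\lambda+\rho$ at $\sigma_n$. Since $(1-\tau)^2\le(1-\tau)/(1+\tau)=\rho$, all four roots have modulus $\sqrt\rho$. By (2.3) and rescaling, the monic real quadratics with roots in a given open disk centered at $0$ form a convex set. Our coefficients are affine in $\sigma^2$, so the bound $\sqrt\rho$ holds for the intermediate singular values too. ∎

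### C.3 Proof of Theorem 4.3

Here $p/\lambda=(\lambda+\frac12)(\lambda-1)^2+A\lambda^2$, which is positive for $\lambda\ge-\frac12$. For $\mu>\frac12$, it vanishes at $-\mu$ iff
$$A=h(\mu):=\mu+\frac32-\frac1{2\mu^2}.$$
We have $h'>0$, $h(\frac12)=0$, $h'(\frac12)=9$ and $h(1)=2$. So the cubic has exactly one real root $-\mu(A)$, which is simple, and $\mu=h^{-1}$ is increasing. The three roots have product $-\frac12$, so the conjugate pair has modulus
$$m(A)=(2\mu(A))^{-1/2}=1-A/9+O(A^2),$$
which decreases with $A$. Thus $r=\max\{\mu(\alpha^2\sigma_1^2),\ m(\tau\alpha^2\sigma_1^2)\}$.

Convergence requires $\alpha^2\sigma_1^2<2$, whence $r\ge m(2\tau)=1-2\tau/9+O(\tau^2)$. Conversely, for small $\tau$ choose $\alpha^2\sigma_1^2=h(1-\tau)=2-O(\tau)$. Then $r=\max\{1-\tau,\ 1-2\tau/9+O(\tau^2)\}$, which matches the lower bound. ∎
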